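\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PR}{\mathsf P}
\newcommand{\I}[1]{\mathbb I_{\{#1\}}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Gc}{\mathcal G}
\newcommand{\RG}{\mathcal R_{\mathrm G}}
\newcommand{\RB}{\mathcal R_{\mathrm B}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Price of Debiasing Samples from Explore-Then-Commit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao and Xiong proposed a bootstrap correction for the bias of sample means in bandit experiments, and analyzed it under Explore-Then-Commit (ETC). We determine how well any correction can do under ETC, when each arm is explored $m$ times and the committed arm is pulled $n\ge 2m$ times in total. Accuracy is measured by the worst-case normalized risk, which weights the squared error by the number of pulls. For two unit-variance Gaussian arms, the bootstrap raises this risk from $O(1)$ to $\Omega(n/m)$. For $K$ Gaussian arms with known variances, the least risk at which the mean of a unit-variance arm can be estimated with bias at most $\epsilon/\sqrt m$, $0\le\epsilon\le1$, is of order
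\[
1+\min\{\kappa,\ \log^{3/2}(n/m),\ \log^{3/2}(1/\epsilon)\}.
\]
Here $\kappa$ is explicit and equals $\sqrt{\log K}$ for equal variances. Against one deterministic arm, with $\epsilon\to0$ and $n/m\ge\epsilon^{-2}$, the sharp constant in front of $\log^{3/2}(1/\epsilon)$ is $4/(3\pi^{3/2})$. For unknown reward distributions on $[0,1]$ and polynomial horizons, we give bounds that match up to at most logarithmic factors and show a transition at $n=m^2$.
\end{abstract}

\section{Introduction}

A bandit algorithm stops sampling arms that look bad. An unlucky start is therefore less likely to be averaged out than a lucky one, and sample means are biased downward \cite{nie,shin}. Chen, Gao and Xiong \cite{cgx} correct this by rerunning the algorithm on fitted reward distributions and subtracting the simulated bias. For ETC with two Gaussian arms and a fixed gap, they show that the simulated and true biases decay at the same exponential rate. They leave the finite-sample analysis open. We ask the finite-sample question for all estimators at once: how much bias can be removed after ETC, and how much accuracy must be given up?

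\textbf{Motivating Example.}
A platform compares a new design with an incumbent of known value. It tries the design on $m=100$ users and, if it looks better, keeps it until $n=10^6$ users have seen it. Responses are Gaussian with unit variance. When the design is kept, its mean is known to about $0.001$. But if the two designs are nearly tied, the bootstrap adds about $0.04$ to the estimate, which is forty standard errors. One could instead report the average of the first $100$ responses. This is exactly unbiased, but discards almost all of the data. Can the bias be removed while keeping the precision of the million observations?

It can, up to a logarithmic factor, and that factor cannot be avoided.

\textbf{Our Contribution.}
We measure the accuracy of an estimator $t$ of the mean $\mu_1$ by the normalized risk $\E[N(t-\mu_1)^2]$ of \cite{shin}, where $N$ is the number of pulls of the arm. Bias and risk are both taken in the worst case over instances.

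\textbf{Informal Result}: for a unit-variance Gaussian arm facing a deterministic arm, exact unbiasedness costs a factor of order $\log^{3/2}(n/m)$ in risk. The bootstrap pays a factor of order at least $n/m$, and still leaves a constant fraction of the bias.

More fully, we prove the following.
\begin{enumerate}
\item For Gaussian arms with known variances, we find the whole bias--risk frontier up to absolute constants, for all $K$, $m$ and $n\ge2m$ (Theorem~\ref{thm:gauss}). If all arms are noisy, a closed-form correction of the runner-up alone makes all $K$ estimates exactly unbiased.
\item For one deterministic competitor and long horizons, we find the sharp constant of the frontier as the bias tends to zero (Theorem~\ref{thm:sharp}).
\item For unknown distributions on $[0,1]$, an explicit estimator lowers the bias from order $m^{-1/2}$ to $O(m^{-1}\log^6m)$ at risk $O(\log^{3/2}m)$. When $n=\lceil m^\gamma\rceil$ with $1<\gamma<2$, any polynomially small bias is attainable at this order of risk. When $\gamma>2$, a bias polynomially below $1/m$ costs $m^{\gamma-2}$, up to logarithms (Theorem~\ref{thm:bounded}).
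\end{enumerate}

\textbf{Related Work.}
The sign and size of the bias of bandit sample means are studied in \cite{nie,shin}. Wang, Chen and Lu \cite{wang} recently obtained its leading term for stable index algorithms. These results concern the sample mean and corrections derived from it, and do not bound what an arbitrary estimator can achieve. Propensity weighting \cite{hadad} needs a randomized policy, so it does not apply to ETC.

The closest earlier work is on two-stage trials, since ETC against a deterministic arm is a trial with one interim analysis. Emerson and Fleming \cite{ef} obtain an unbiased estimator by Rao--Blackwellizing the first-stage mean; see \cite{bt} for adaptive allocation. Liu and Hall \cite{lh} show that the Gaussian sufficient statistic is incomplete, so that other unbiased estimators exist. They also show that the Emerson--Fleming estimator has minimum variance in the class of truncation-adaptable unbiased estimators. Its normalized risk, however, is of order $n/m$. We lower this to $\log^{3/2}(n/m)$ and prove that no unbiased estimator does better. We know of no earlier bound of this order in either direction.

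Several of our tools are classical. Our lower bounds use mixtures of likelihood ratios, following Barankin \cite{barankin}; see \cite{dsh} for general bias--variance inequalities. Our estimators use boundary kernels \cite{muller}, and Mills ratios of the kind that Cohen and Sackrowitz \cite{cs} apply to the selected arm. A quantity like $\kappa$ governs the anti-concentration of Gaussian maxima \cite{dz}. The sharp constant comes from Bode's sensitivity integral \cite{bode} and the spectral factorization used in causal filtering \cite{yj}. The uniqueness of unbiased estimators in two-stage binomial trials is known \cite{gms,jk}.

\textbf{Notations.}
$Z$ is standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. We write $\E[U;\mathcal A]=\E[U\mathbb I_{\mathcal A}]$ and $\hat h(\omega)=\int h(x)e^{i\omega x}dx$. Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

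\section{Problem Formulation}

There are $K\ge2$ independent arms with means $\mu_k$, and $T$ rounds. ETC pulls each arm $m$ times and then commits to the arm with the largest average, breaking ties toward the smallest index. The committed arm is pulled $n=T-(K-1)m$ times in total. Throughout, $n\ge2m$, and
\[
\tau=m/n,\qquad s=\sqrt{1-\tau}\in[2^{-1/2},1).
\]
Think of $n$ i.i.d.\ rewards as drawn in advance for each arm. Let $X_k$ be the average of the first $m$ rewards of arm $k$, and $Y_k$ the average of all $n$. The target is $\mu_1$, and we abbreviate
\[
X=X_1,\qquad Y=Y_1,\qquad M=\max_{k\ge2}X_k .
\]
Arm one is committed to on $\Cc=\{X\ge M\}$ and dropped on $\Dc=\{X<M\}$. Its sample size and sample mean $(N,\hat\mu_1)$ equal $(n,Y)$ on $\Cc$ and $(m,X)$ on $\Dc$.

\subsection{Normalized Risk}

An estimator $t$ is any function of the observed data, possibly randomized. For a class of instances $P$, define
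\[
\Bias(t)=\sup_P|\E_P t-\mu_1|,\qquad \Risk(t)=\sup_P\E_P[N(t-\mu_1)^2],
\]
and let $\mathcal R(b)=\inf\{\Risk(t):\Bias(t)\le b\}$. We consider two classes.
\begin{itemize}
\item \emph{Gaussian rewards}, with frontier $\RG$. Arm $k$ has law $N(\mu_k,\sigma_k^2)$. The means are arbitrary, the $\sigma_k\ge0$ are known, and the units are chosen so that $\sigma_1=1$.
\item \emph{Bounded rewards}, with frontier $\RB$. The arms have arbitrary unknown laws on $[0,1]$.
\end{itemize}
In both classes the sample mean has bias at most $m^{-1/2}$ and risk at most $2$.

The weight $N$ asks the estimator to use the data it has. Without it the problem is trivial: the exploration average $X$ is unbiased, and its mean squared error $O(1/m)$ has the best possible worst-case order, because the arm may be dropped.

\subsection{Use the Dropped Arm for Debiasing}

A correction of a given size costs $n/m$ times more on $\Cc$ than on $\Dc$. Algorithm~\ref{alg} therefore places it on $\Dc$. A \emph{kernel} is a function $g\in L^2(\R)$ that vanishes on $[0,\infty)$.

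\begin{algorithm}[h]
\caption{Debiasing with a one-sided kernel}\label{alg}
\begin{algorithmic}[1]
\Require The ETC data, a kernel $g$, a scale $\sigma\ge0$
\State If arm one was committed to, \Return $Y$
\State Set $G=\dfrac{s\sigma}{\sqrt m}\,g\Big(\dfrac{\sqrt m(X-M)}{s\sigma}\Big)$, with $G=0$ if $\sigma=0$
\State \Return $X+G$
\end{algorithmic}
\end{algorithm}

The remaining bias is governed by $e_g=\phi-\phi*g$. The ideal $g$ is thus a point mass at zero, which we must imitate from one side with a small $L^2$ norm.

\begin{lemma}\label{lem:kernel}
Let $d\ge1$ be an integer and $0<A\le\sqrt d/8$. There is a kernel $g=g_{d,A}$ that is a polynomial of degree $d+1$ on $[-A,0)$, is zero elsewhere, and satisfies
\[
g(-A)=0,\qquad \max\{\|g\|_2^2,\|g\|_\infty\}\le\frac{(d+1)^2}{A},\qquad |e_g(y)|\le3e^{-d/2-y^2/3}\quad(y\in\R).
\]
\end{lemma}

With $A=\sqrt d/8$, an error of order $e^{-d/2}$ costs a squared norm of order $d^{3/2}$. This is the source of the exponent $3/2$.

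\section{Performance of Existing Estimators}

Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the mean and variance of the empirical distribution of the observed rewards of arm $k$. For $K=2$, the Gaussian multiplier bootstrap estimator of \cite[Algorithm 1 and Section 4.1]{cgx} has conditional mean
\begin{equation}\label{eq:boot}
\hat\mu_1+\frac{s^2\hat\sigma_1^2}{\sqrt{m(\hat\sigma_1^2+\hat\sigma_2^2)}}\,
\phi\bigg(\frac{\sqrt m(\hat\mu_1-\hat\mu_2)}{\sqrt{\hat\sigma_1^2+\hat\sigma_2^2}}\bigg)
\end{equation}
given the data, whatever the number of bootstrap replications. The Rao--Blackwell estimator is the conditional mean of $X$ given the committed arm and all the sample means.

\begin{proposition}\label{prop:existing}
Consider Gaussian rewards with $K=2$, $m\ge2$ and $\sigma_2\le1$. The bootstrap estimator, the exploration average and the Rao--Blackwell estimator all have risk at least $cn/m$. If $\sigma_2=0$, the bootstrap estimator also has bias at least $1/(40\sqrt m)$.
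\end{proposition}

These bounds come from tied arms, where the bias of the sample mean is largest. They are therefore consistent with the fixed-gap asymptotics of \cite{cgx}.

\section{Theoretical Results for ETC}

\subsection{Gaussian Rewards}

Let $\sigma_{(1)}\le\dots\le\sigma_{(K-1)}$ be the ordered values of $\sigma_2,\dots,\sigma_K$, and define
\[
\kappa=\max_{1\le j\le K-1}\frac{\sqrt{\log(1+j)}}{\sigma_{(j)}}\in(0,\infty].
\]
Roughly, $1/\kappa$ is the smallest spread that the threshold $M$ can have. We first give three estimators.

\begin{proposition}\label{prop:upper}
Consider Gaussian rewards.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} with $\sigma=1$ has bias at most $\|e_g\|_\infty/\sqrt m$ and risk at most $1+(1+\sqrt{\phi(0)}\,\|g\|_2)^2$.
\item[(b)] In (a), take $g=g_{d,\sqrt d/8}$ with $d=\lceil\log(n/m)\rceil$, and replace the output on $\Cc$ by
\[
Y+\frac{s}{\sqrt m}\frac{e_g(y)}{\Phi(y)},\qquad y=\frac{\sqrt m(Y-M)}{s}.
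\]
This estimator is exactly unbiased and has risk at most $C\log^{3/2}(n/m)$.
\item[(c)] Suppose that all $\sigma_k>0$, and let $J$ be the committed arm. If arm one has the second largest exploration average, output
\[
X+\frac{s}{\sigma_J\sqrt m}\frac{\phi(V)}{\Phi(V)},\qquad V=\frac{\sqrt m(Y_J-X)}{s\sigma_J}.
\]
Otherwise output $\hat\mu_1$. This estimator is exactly unbiased and has risk at most $C(1+\kappa)$.
\end{itemize}
\end{proposition}

Applying (c) to each arm in turn changes only the estimate of the runner-up. Our main result says that one of these three estimators is always optimal up to a constant.

\begin{theorem}\label{thm:gauss}
For Gaussian rewards with known variances, all $K\ge2$, $m\ge1$, $n\ge2m$ and $\epsilon\in[0,1]$,
\[
c(1+\Lambda)\le\RG(\epsilon/\sqrt m)\le C(1+\Lambda),\qquad
\Lambda=\min\{\kappa,\ \log^{3/2}(n/m),\ \log^{3/2}(1/\epsilon)\}.
\]
\end{theorem}

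Three consequences are worth noting.
\begin{itemize}
\item With two arms of equal variance, exact unbiasedness costs only a constant factor. The estimators of Proposition~\ref{prop:existing} lose a factor of order $n/m$.
\item With $K$ arms of equal variance, it costs $\min\{\sqrt{\log K},\log^{3/2}(n/m)\}$, up to constants.
\item A deterministic competitor is the hardest case, even though its mean is known exactly. Noise in the competitor acts as a randomization of the policy.
\end{itemize}

The idea of the lower bound is as follows. An accurate estimator is close to $\mu_1$ on $\Cc$, so its errors on $\Dc$ must nearly cancel among themselves for every $\mu_1$. We integrate these constraints against a signed measure on $\mu_1$. The measure is chosen so that the resulting mixture of likelihood ratios, restricted to $\Dc$, is a narrow peak at the threshold. The details are in Appendix~\ref{app:gauss}.

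In the hardest case we can identify the constant.

\begin{theorem}\label{thm:sharp}
Consider Gaussian rewards with $K=2$ and $\sigma_2=0$. As $\epsilon\to0$, uniformly over $m$ and $n$ with $n/m\ge\epsilon^{-2}$,
\[
\RG(\epsilon/\sqrt m)=\Big(\frac{4}{3\pi^{3/2}}+o(1)\Big)\log^{3/2}(1/\epsilon).
\]
\end{theorem}

Thus, for long enough horizons, the least bias at a large risk $R$ is $m^{-1/2}\exp\{-(\pi+o(1))(3R/4)^{2/3}\}$. In the proof (Appendix~\ref{app:sharp}), a one-sided kernel is viewed as a causal filter. A small bias forces $1-\hat g$ to be small on a wide band of frequencies, and Bode's integral converts this into a lower bound on $\|g\|_2$.

\subsection{General Rewards}

An attraction of the bootstrap is that it needs no model for the rewards. We now treat arbitrary laws on $[0,1]$. Let $\ell=\log m$, let $\hat\sigma^2$ be the variance of the empirical distribution of the $m$ exploration rewards of arm one, and put
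\[
\tilde\sigma=(\hat\sigma-\ell^2/\sqrt m)_+ .
\]

\begin{proposition}\label{prop:bounded}
Fix $\beta>0$. There are $m_0$ and $C$, depending only on $\beta$, such that the following holds for bounded rewards and $m\ge m_0$. Let $d=\lceil2(\beta+1)\ell\rceil$ and $1\le A\le\sqrt d/8$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} with $g=g_{d,A}$ and $\sigma=\tilde\sigma$ has bias at most $C\ell^6/m$ and risk at most $C\ell^2/A$.
\item[(b)] Its output on $\Cc$ can be modified so that the bias is at most $m^{-\beta}$ and the risk is at most $C(\ell^2/A+\ell^{12}e^{6A^2}n/m^2)$.
\end{itemize}
\end{proposition}

The modification in (b) is itself a bootstrap. It replays the exploration phase by sampling without replacement from the $n$ rewards of the committed arm, and removes only the small bias that the kernel leaves behind.

\begin{theorem}\label{thm:bounded}
Consider bounded rewards and any $K\ge2$. Fix $\gamma>1$ and $\beta>1/2$, and let $n=\lceil m^\gamma\rceil$. For all large $m$, with constants depending only on $\beta$ and $\gamma$:
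\begin{itemize}
\item[(a)] if $\beta<1$ or $\gamma<2$, then $c\log^{3/2}m\le\RB(m^{-\beta})\le C\log^{3/2}m$;
\item[(b)] if $\beta>1$ and $\gamma\ge2$, then $c\,m^{\gamma-2}\le\RB(m^{-\beta})\le C\,m^{\gamma-2}\log^{12}m$;
\item[(c)] $c\,m^{\gamma-1}\le\RB(0)\le C\,m^{\gamma-1}$.
\end{itemize}
\end{theorem}

For fixed $K$, the usual tuning $m\approx T^{2/3}$ has $\gamma=3/2$. There a bias of $m^{-100}$ costs only $\log^{3/2}m$, while zero bias costs $\sqrt m$. The barrier in (b) comes from rewards so rare that the exploration phase may miss them altogether. All three lower bounds use only a Bernoulli arm facing deterministic arms (Appendix~\ref{app:bounded}).

\section{Conclusions, Limitations and Future Research}

After ETC, the bias is best corrected on the event that the arm is dropped. For Gaussian rewards with known variances, doing so attains the bias--risk frontier up to constants, and replaces the factor $n/m$ paid by the bootstrap with at most $\log^{3/2}(n/m)$.

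Our results are limited to ETC and concern the unconditional bias of a fixed arm. The Gaussian upper bounds use the variances, while the lower bounds also hold when they are unknown. The bounds for general rewards need a large $m$, and we have not tuned them for practical use. The sharp constant for exact unbiasedness remains open, as does the boundary case $\beta=1$, $\gamma\ge2$ of Theorem~\ref{thm:bounded}.

\appendix

\section{Proof of Lemma \ref{lem:kernel}}

Let $P_j$ be the Legendre polynomials. On $[-A,0)$ set
\[
p_d(x)=\sum_{j=0}^d\frac{2j+1}{A}P_j(1+2x/A),\qquad g(x)=(1+x/A)\,p_d(x).
\]
By orthogonality and $P_j(1)=1$, we have $\int_{-A}^0p\,p_d=p(0)$ for every polynomial $p$ of degree at most $d$. Hence $\int_{-A}^0p_d^2=p_d(0)=(d+1)^2/A$. Together with $|P_j|\le1$ on $[-1,1]$, this gives both norm bounds, and $\|g\|_1\le d+1$. Also, $\int pg=p(0)$ whenever $\deg p<d$.

For complex $z$ with $|z|=\sqrt d/2$, the inequality $|y||z|\le y^2/6+3|z|^2/2$ gives
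\[
|\phi(y-z)|\le\phi(0)\,e^{-y^2/3+d/2}.
\]
By Cauchy's estimates, the Taylor polynomial of degree $d-1$ of $x\mapsto\phi(y-x)$ at zero has error at most
\[
\tfrac43\,4^{-d}\phi(0)\,e^{-y^2/3+d/2}\le2^{-d}e^{-y^2/3}
\]
on $|x|\le\sqrt d/8$. The integral of this polynomial against $g$ is $\phi(y)$. Therefore $|e_g(y)|\le(d+1)2^{-d}e^{-y^2/3}\le3e^{-d/2-y^2/3}$. \qed

\section{Proof of Proposition \ref{prop:existing}}\label{app:existing}

\textbf{Standard units.} In Appendices \ref{app:existing}--\ref{app:sharp} we multiply all means, averages and estimators by $\sqrt m$, and write $\theta=\sqrt m\mu_1$. Then $X\sim N(\theta,1)$ and $Y\sim N(\theta,\tau)$. Moreover $X_k=Y_k+s\sigma_kW_k$, where the $W_k$ are standard normal and independent of each other and of all the $Y_k$. The risk at an instance is
\begin{equation}\label{eq:risk}
\E[(t-\theta)^2;\Dc]+\tau^{-1}\E[(t-\theta)^2;\Cc]\ \ge\ \tau^{-1}\big(\E[t-\theta;\Cc]\big)^2 .
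\end{equation}
The bias of the sample mean at an instance is
\begin{equation}\label{eq:rawbias}
\E[X-Y;\Dc]=-s\,\E\phi\big((Y-M)/s\big)=-s^2\,\E\phi(M-\theta).
\end{equation}

\textbf{Risk.} Take $\mu_1=\mu_2=0$. The exploration average and the Rao--Blackwell estimator both satisfy $\E[t;\Cc]=\E[X;\Cc]=\E\phi(M)\ge\phi(0)/\sqrt2$. So \eqref{eq:risk} gives the claim for them.

For the bootstrap, by Jensen's inequality it suffices to treat \eqref{eq:boot}. Let $S_{k,j}$ be the empirical standard deviation of the first $j$ rewards of arm $k$, in the original units. The event
\[
\{|Y|\le1,\ |X_2|\le1,\ 1/2\le S_{1,n}\le2,\ S_{2,m}\le2\}
\]
has probability at least $c$, since its four conditions are independent and each has probability bounded below. Changing the sign of all rewards preserves this event and exchanges $\Cc$ and $\Dc$ up to a null set. Hence half of its probability lies in $\Cc$, and there the correction in \eqref{eq:boot} is at least $c$. The correction is always nonnegative, and $\E[Y;\Cc]\ge0$. Thus $\E[t;\Cc]\ge c$, and \eqref{eq:risk} applies.

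\textbf{Bias.} If $\sigma_2=0$, the correction is $s^2S_{1,n}\phi(Y/S_{1,n})$ on $\Cc$ and $s^2S_{1,m}\phi(X/S_{1,m})$ on $\Dc$. By the sign symmetry and the independence of $X$ and $S_{1,m}$, its mean is at most
\[
\frac{s^2\phi(0)}2\bigg(\E S_{1,n}+\E\frac{S_{1,m}^2}{\sqrt{1+S_{1,m}^2}}\bigg)\le\frac{s^2\phi(0)}2\Big(1+\frac1{\sqrt2}\Big).
\]
Here we used $\E S_{1,j}^2\le1$ and the fact that $u\mapsto u/\sqrt{1+u}$ is increasing and concave. By \eqref{eq:rawbias}, the corrected estimator has mean at most $-s^2\phi(0)(1-2^{-1/2})/2<-1/40$. \qed

\section{Proof of Proposition \ref{prop:upper}}

(a) Let $y=(Y-M)/s$, so that $(X-M)/s=W_1+y$. Then
\begin{equation}\label{eq:cond}
\E[(X+G-Y)\mathbb I_{\Dc}\mid Y,M]=-s\phi(y)+s(\phi*g)(y)=-s\,e_g(y),
\end{equation}
which gives the bias bound. Since $X$ is independent of $M$ and has density at most $\phi(0)$, we have $\E G^2\le\phi(0)\|g\|_2^2$. The risk bound follows from $\E(X-\theta)^2=\tau^{-1}\E(Y-\theta)^2=1$.

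(b) We have $\PR(\Cc\mid Y,M)=\Phi(y)$, so the added term cancels \eqref{eq:cond} exactly. By Lemma~\ref{lem:kernel}, its second moment is
\[
s^2\,\E\frac{e_g(y)^2}{\Phi(y)}\le9e^{-d}\sup_{y\in\R}\frac{e^{-2y^2/3}}{\Phi(y)}\le C\tau .
\]
Also $\|g\|_2^2\le Cd^{3/2}$. The risk is therefore at most $Cd^{3/2}$.

(c) For $j\ne1$, let $M_j=\max_{k\ne1,j}X_k$ (with $M_j=-\infty$ if $K=2$) and $V_j=(Y_j-X)/(s\sigma_j)$. The correction is $\sum_{j\ne1}G_j$, where
\[
G_j=\frac{s}{\sigma_j}\frac{\phi(V_j)}{\Phi(V_j)}\I{X_j>X>M_j}.
\]
At most one $G_j$ is nonzero. Given $(X,Y_j,M_j)$, the event $\{X_j>X\}$ has probability $\Phi(V_j)$. For any function $u\ge0$, integrating over the value $x$ of $X$ and substituting $x=Y_j+s\sigma_jw$ gives
\[
\E\Big[u(V_j)\frac{\phi(V_j)}{s\sigma_j};X>M_j\Big]=\E\big[u(-W_j)\,\phi(X_j-\theta);X_j>M_j\big].
\]
With $u=1$ we get $\sum_j\E G_j=s^2\,\E\phi(M-\theta)$, which cancels \eqref{eq:rawbias}. With $u(v)=\phi(v)/\Phi(v)\le1+|v|$ we get
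\[
\sum_j\E G_j^2\le\E\max_{j\ne1}\frac{1+|W_j|}{\sigma_j}\le\kappa\,\E\sup_{j\ge1}\frac{1+|Z_j|}{\sqrt{\log(1+j)}}\le C\kappa ,
\]
where the $Z_j$ are independent standard normal. The last step is a union bound, using $\PR(|Z_j|>x\sqrt{\log(1+j)})\le2(1+j)^{-x^2/2}$. The correction vanishes on $\Cc$, so the risk is at most $C(1+\kappa)$. \qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

The upper bound follows from Proposition~\ref{prop:upper}. In part (a), for $\epsilon>0$, use $g_{d,\sqrt d/8}$ with $d=\lceil2\log(3/\epsilon)\rceil$.

For the lower bound we need a test function and a hard instance. Let $F(z)=(\sinh\sqrt z/\sqrt z)^2$. This function is entire and satisfies
\[
|F(z)|\le e^{2\sqrt{|z|}},\qquad F(x)\ge1\ \ (x\ge0),\qquad 0\le F(x)\le\min\{1,1/|x|\}\ \ (x<0).
\]

\begin{lemma}\label{lem:test}
For $\lambda\ge1$ let $H(x)=F(\lambda x)e^{x^2/8}$. There is a real function $\nu$ such that
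\[
H(x)=\int e^{\theta x-\theta^2/2}\nu(\theta)\,d\theta,\qquad |\nu(\theta)|\le e^{C\lambda^{2/3}-\theta^2/4}.
\]
\end{lemma}
\begin{proof}
Put $f(z)=F(\lambda z)e^{-3z^2/8}$ and $\nu(\theta)=\phi(0)\,\E f(\theta+iZ)$, which is real by symmetry. Since $2\sqrt{\lambda|u|}\le u^2/16+C\lambda^{2/3}$ for real $u$,
\[
|f(\theta+iu)|\le\exp\{C\lambda^{2/3}-5\theta^2/16+7u^2/16\}.
\]
This gives the bound on $\nu$ and justifies Fubini's theorem below. Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is rotation invariant, so the mean value property gives
\[
\int e^{-(x-\theta)^2/2}\nu(\theta)\,d\theta=\E f(x+Z'+iZ)=f(x).
\]
Multiplying by $e^{x^2/2}$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:instance}
For every finite $\lambda$ with $1\le\lambda\le\kappa/2$, the means of arms $2,\dots,K$ can be chosen so that $\PR(M\ge0)\ge1/2$ and $\PR(M>x)\le3e^{-\lambda x}$ for all $x>0$.
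\end{lemma}
\begin{proof}
Suppose first that $\kappa<\infty$, and let $j$ attain the maximum in its definition. Define $z\ge0$ by $\bar\Phi(z)=1/(j+1)$. From $\bar\Phi(z)\ge\phi(z+1)$ we get $z+1\ge\frac12\sqrt{\log(1+j)}$, so $(z+1)/\sigma_{(j)}\ge\lambda$.

Give each of the $j$ least noisy competitors the mean $-\sigma_kz$. Then $\PR(M\ge0)\ge1-(j/(j+1))^j\ge1/2$. For $u\ge0$,
\[
\bar\Phi(z+u)\le\bar\Phi(z)e^{-zu-u^2/2}\le\frac{e^{1/2}}{j+1}e^{-(z+1)u}.
\]
So these arms contribute at most $e^{1/2}e^{-\lambda x}$ to a union bound for $\PR(M>x)$. If $\kappa=\infty$, use instead one deterministic arm with mean zero.

In both cases, give the remaining competitors means so low that $\E e^{\lambda X_k}\le1/K$. By Markov's inequality they contribute at most $e^{-\lambda x}$ in total.
\end{proof}

Now let $t$ have bias at most $\epsilon$ in standard units, and risk $R<\infty$. Fix the competitors' means. In the original units, a $N(0,v)$ prior on $\mu_1$ gives posterior variance $1/(N+1/v)$. Letting $v\to\infty$ shows that $R\ge1$. We may therefore assume that $\Lambda$ exceeds a large absolute constant, and that $R\le\Lambda$.

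Take $1\le\lambda\le\kappa/2$ and the competitors of Lemma~\ref{lem:instance}. On $\Dc$ only $m$ rewards of arm one are observed, so the likelihood ratio of $\theta$ to $0$ is $e^{\theta X-\theta^2/2}$. By \eqref{eq:risk}, for every $\theta$,
\begin{equation}\label{eq:eta}
\big|\E_0[(t-\theta)e^{\theta X-\theta^2/2};\Dc]\big|=\big|\E_\theta[t-\theta;\Dc]\big|\le\eta:=\epsilon+\sqrt{\tau R}.
\end{equation}
We integrate against $\nu$. Fubini's theorem applies because $\E_\theta[|t-\theta|;\Dc]\le\sqrt R$, and it gives
\begin{equation}\label{eq:mix}
\big|\E_0[tH(X)-H'(X);\Dc]\big|\le\eta\,e^{C\lambda^{2/3}}.
\end{equation}
Since $(H\phi)'=(H'-xH)\phi$, we have $\E_0[H'(X)-XH(X);\Dc]=\E[H(M)\phi(M)]$. Also $\E_0[(t-X)^2;\Dc]\le(1+\sqrt R)^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:main}
\E[H(M)\phi(M)]\le\eta\,e^{C\lambda^{2/3}}+(1+\sqrt R)\,\E_0[H(X)^2;\Dc]^{1/2}.
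\end{equation}
By Lemma~\ref{lem:instance}, $\PR(0\le M\le3)\ge1/2-3e^{-3}>1/3$. So the left side is at least $\phi(3)/3$. On the right side,
\[
\E_0[H(X)^2;\Dc]\le\int F(\lambda x)^2\,\PR(M>x)\,dx\le\frac2\lambda+3\int_0^\infty e^{4\sqrt{\lambda x}-\lambda x}dx\le\frac C\lambda .
\]
Both $\epsilon$ and $\tau$ are at most $e^{-\Lambda^{2/3}}$, so $\eta\le(1+\sqrt\Lambda)e^{-\Lambda^{2/3}/2}$. Choose $\lambda=c_1\Lambda$, with $c_1\le1/2$ small enough that the exponent in \eqref{eq:main} is at most $\Lambda^{2/3}/4$. For large $\Lambda$ we have $\lambda\ge1$, and the first term on the right of \eqref{eq:main} is at most $\phi(3)/6$. Hence $(1+\sqrt R)^2\ge c\Lambda$. Together with $R\ge1$, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We use the following form of Bode's integral. Let $\Psi(u)=u-1-\log u\ge0$.

\begin{lemma}\label{lem:bode}
Every integrable kernel $h$ satisfies $\int\Psi(|1-\hat h(\omega)|^2)\,d\omega\le2\pi\|h\|_2^2$.
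\end{lemma}
\begin{proof}
Let $\tilde h(z)=\int h(x)e^{zx}dx$ and $U=(1-\tilde h)e^{\tilde h}$. Then $U$ is bounded and continuous on $\re z\ge0$, and analytic in the interior. On the boundary,
\[
2\log|U(i\omega)|=|\hat h(\omega)|^2-\Psi(|1-\hat h(\omega)|^2).
\]
The subharmonic function $\log|U|$ is bounded above, so it is at most the Poisson integral of its boundary values. For $b>0$ this reads
\[
2\pi b\log|U(b)|\le\int\frac{b^2}{b^2+\omega^2}\Big(|\hat h|^2-\Psi(|1-\hat h|^2)\Big)d\omega .
\]
For every $\delta>0$ we have $\sqrt{2b}\,|\tilde h(b)|\le\|h\mathbb I_{[-\delta,0]}\|_2+e^{-b\delta}\|h\|_2$. Hence $\log|U(b)|=O(|\tilde h(b)|^2)=o(1/b)$ as $b\to\infty$. Monotone convergence and Plancherel's identity finish the proof.
\end{proof}

\textbf{Lower bound.} Fix $M=0$ and put $L=2\log(1/\epsilon)$. Let $t$ have bias at most $\epsilon$ in standard units, and risk $R$. We may assume $R\le L^2$. Define $g(x)=\E_0[t\mid X=x]-x$ for $x<0$, and $g(x)=0$ otherwise. On $\Dc$ this conditional expectation does not depend on $\theta$, because the likelihood ratio is a function of $X$. Jensen's inequality, \eqref{eq:eta} and $\tau\le\epsilon^2$ give, for every $\theta$,
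\begin{equation}\label{eq:local}
\int g(x)^2\phi(x-\theta)\,dx\le(1+\sqrt R)^2,\qquad |e_g(\theta)|=\big|\E_\theta[t-\theta;\Dc]\big|\le(1+L)e^{-L/2}.
\end{equation}
The function $g$ need not lie in $L^2$, so we damp it. For $a\ge1$ let $h_a(x)=e^{ax}g(x)$. Apply the first bound in \eqref{eq:local} on $[-a^{-1/2},0]$ and on successive unit intervals to its left. This gives $\|h_a\|_1\le CL$, uniformly in $a\ge1$, and
\[
\|h_a\|_2^2\le C_a(1+\sqrt R)^2,\qquad C_a=\frac1{\phi(a^{-1/2})}+\frac{e^{-2\sqrt a}}{(1-e^{-2a})\phi(1)} .
\]
Note that $C_a\to\sqrt{2\pi}$ as $a\to\infty$.

Fix $a$, and let $\epsilon$ be small enough that $b=\sqrt L\ge a$. We have $\int|e_g(\theta)|e^{b\theta}d\theta\le e^{b^2/2}(1+\|h_b\|_1)$. Splitting the next integral at $\theta=b$, we obtain
\[
\int|e_g(\theta)|e^{a\theta}d\theta\le(1+L)e^{ab-L/2}+e^{-(b-a)b}e^{b^2/2}(1+\|h_b\|_1)\le CL\,e^{a\sqrt L-L/2}.
\]
On the other hand, $\int e_g(\theta)e^{(a+i\omega)\theta}d\theta=e^{(a+i\omega)^2/2}(1-\hat h_a(\omega))$. Therefore
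\[
\log|1-\hat h_a(\omega)|^2\le\omega^2-L',\qquad L'=L-2a\sqrt L-2\log(CL).
\]
Since $\Psi(u)\ge(-1-\log u)_+$, Lemma~\ref{lem:bode} gives
\[
2\pi C_a(1+\sqrt R)^2\ge\int(L'-1-\omega^2)_+\,d\omega=\Big(\frac43+o(1)\Big)L^{3/2}.
\]
Let $\epsilon\to0$ and then $a\to\infty$. We obtain
\[
R\ge(1-o(1))\,\phi(0)\,\frac{2L^{3/2}}{3\pi}=\Big(\frac4{3\pi^{3/2}}-o(1)\Big)\log^{3/2}(1/\epsilon).
\]

\textbf{Upper bound.} Now define $L\ge1$ by $\sqrt Le^{-L/2}=\epsilon$, so that $L\sim2\log(1/\epsilon)$. Let
\[
w(x)=\frac{\I{x<0}}{2\pi}\int(L-\omega^2)_+\cos(\omega x)\,d\omega,\qquad g=\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}\,w^{*j},
\]
where $w^{*j}$ is the $j$-fold convolution. The function $w$ is bounded and $O(x^{-2})$. So the series converges in $L^1$ and $L^\infty$, and $g$ is a kernel. For $j\ge2$, $w^{*j}$ is continuous and vanishes at zero. Hence $g(0-)=w(0-)=2L^{3/2}/(3\pi)$.

By Fourier inversion, $2\re\hat w=(L-\omega^2)_+$. Since $1-\hat g=e^{-\hat w}$, we get $|1-\hat g|^2=e^{-(L-\omega^2)_+}\le1$, and so $|\hat g|^2\le2\re\hat g$. It follows that
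\[
\|g\|_2^2\le\lim_{\delta\downarrow0}\frac1{2\pi}\int2\re\hat g(\omega)\,e^{-\delta^2\omega^2/2}d\omega=\lim_{\delta\downarrow0}2\,\E g(\delta Z)=\frac{2L^{3/2}}{3\pi}.
\]
Finally,
\[
\|e_g\|_\infty\le\frac1{2\pi}\int e^{-\max\{L,\omega^2\}/2}d\omega\le\sqrt Le^{-L/2}=\epsilon .
\]
Proposition~\ref{prop:upper}(a) gives the matching bound. \qed

\section{Proof of Proposition \ref{prop:bounded}}

We return to the original units. Constants may depend on $\beta$, and $m$ is large. Let $\Gc$ be generated by $M$ and the unordered collection of the $n$ rewards $\xi_1,\dots,\xi_n$ of arm one. Given $\Gc$, the exploration rewards are a sample without replacement from a population with mean $Y$ and variance $v^2=n^{-1}\sum_i(\xi_i-Y)^2\le1$. Define
\[
q=\PR(\Cc\mid\Gc),\qquad r=\E[(X-Y+G)\mathbb I_{\Dc}\mid\Gc]=\E[G-(X-Y)\mathbb I_{\Cc}\mid\Gc],
\]
where $G=0$ on $\Cc$.

\begin{lemma}\label{lem:finite}
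Let $\Gamma=C\ell^6e^{3A^2}/m$. For every population and every value of $M$,
\[
|r|\le C\ell^6/m,\qquad |r|\le\Gamma\sqrt q+\tfrac12m^{-\beta},\qquad m\,\E[G^2\mid\Gc]\le C\ell^2/A .
\]
\end{lemma}

The bias of Algorithm~\ref{alg} at an instance is $\E r$. So part (a) follows from the lemma and the bounds $m\E(X-\mu_1)^2\le1$ and $n\E(Y-\mu_1)^2\le1$.

For part (b), note that on $\Cc$ the whole population is observed, so $r$ and $q$ can be computed. On $\Cc$, output $Y-r/q$ if $|r|>m^{-\beta}$, and $Y$ otherwise. When $|r|>m^{-\beta}$, the lemma gives $q>0$ and $r^2/q\le4\Gamma^2$. The new term therefore has second moment at most $4\Gamma^2$, and it adds at most $Cn\Gamma^2$ to the risk bound. The remaining bias is $\E[r;|r|\le m^{-\beta}]$. This proves (b). \qed

\subsection{Proof of Lemma \ref{lem:finite}}

All probabilities are conditional on $\Gc$. By Lemma~\ref{lem:kernel} and Markov's inequality for derivatives of polynomials,
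\[
\|g\|_\infty\le C\ell^2,\qquad A\sup_{(-A,0)}|g'|\le C\ell^4 .
\]
So $g$ has total variation at most $C\ell^4$. Because $g(-A)=0$, the map $\sigma\mapsto\sigma g(x/\sigma)$, extended by zero at $\sigma=0$, is $C\ell^4$-Lipschitz on $[0,\infty)$ for each $x$.

\textbf{The estimated scale.} Let $\mathcal E=\{|\hat\sigma-v|\le\ell/\sqrt m\}$ and $\sigma_0^2=m^{-1}\sum_{i\le m}(\xi_i-Y)^2$. Then $|\hat\sigma-\sigma_0|\le|X-Y|$. The Chernoff bounds for averages of $[0,1]$ variables also hold without replacement \cite[Theorems 1 and 4]{hoeffding}. The Bernoulli relative entropy satisfies $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. Hence
\[
\PR(|\sigma_0-v|\ge x)\le2e^{-mx^2},\qquad\PR(|X-Y|\ge x)\le2e^{-2mx^2},
\]
and $\PR(\mathcal E^c)\le4e^{-\ell^2/4}$. This is smaller than any power of $1/m$. Both $G$ and the variable $G_0$ below are bounded by $C\ell^2/\sqrt m$. So $\mathcal E^c$ contributes at most $m^{-\beta-1}$ to each expectation involving them.

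\textbf{Small variance: $v\sqrt m\le\ell^2/2$.} On $\mathcal E$ we have $\tilde\sigma=0$ and hence $G=0$. By the Cauchy--Schwarz inequality,
\[
|\E[X-Y;\Cc]|\le v\sqrt{q/m}\le\ell^2\sqrt q/m .
\]
All three claims follow.

\textbf{Large variance: $v\sqrt m>\ell^2/2$.} Put
\[
W=\frac{\sqrt m(X-Y)}{sv},\qquad u=\frac{\sqrt m(M-Y)}{sv},\qquad G_0=\frac{sv}{\sqrt m}\,g(W-u).
\]
Then $\Cc=\{W\ge u\}$. On $\mathcal E$ we have $0\le v-\tilde\sigma\le2\ell^2/\sqrt m$, so
\begin{equation}\label{eq:GG}
|G-G_0|\le\frac{C\ell^6}{m}\,\I{W\ge u-A}.
\end{equation}

We use the theorem of Hu, Robinson and Wang \cite[Theorem 1.2]{hrw}. For a population in $[0,1]$, the standardized third absolute moment is at most $1/v$. When $n\ge2m$ and $v\sqrt m\ge1$, their theorem therefore gives, with absolute constants,
\begin{equation}\label{eq:hrw}
\Big|\frac{\PR(\pm W\ge x)}{\bar\Phi(x)}-1\Big|\le\frac{C(1+x)^3}{v\sqrt m}\qquad\text{for }0\le x\le c(v\sqrt m)^{1/3}.
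\end{equation}
Let $x_0=2\sqrt d=O(\sqrt\ell)$. For large $m$, the interval $[0,x_0+1]$ lies in this range, and the relative error on it is at most $1/2$. It follows that for all real $x$,
\begin{equation}\label{eq:nonunif}
|\PR(W\ge x)-\bar\Phi(x)|\le\frac{C}{v\sqrt m}\,e^{-2x^2/5}+\frac{m^{-\beta-1}}{(1+|x|)^2}.
\end{equation}
Indeed, for $|x|\le x_0$ this follows from \eqref{eq:hrw}. For $x_0<|x|\le m$, both tails are at most $2\bar\Phi(x_0)\le m^{-4\beta-4}$. For $|x|>m$ only the Gaussian tail remains, because $|W|\le m$.

Let $f(x)=g(x-u)-x\I{x\ge u}$. Then
\[
\E[G_0-(X-Y)\mathbb I_{\Cc}]=\frac{sv}{\sqrt m}\,\E f(W),\qquad|\E f(Z)|=|e_g(-u)|\le3m^{-\beta-1}.
\]
Moreover $\E f(W)-\E f(Z)=\int(\PR(W\ge x)-\bar\Phi(x))\,df(x)$. The measure $|df|$ is supported on $[u-A,\infty)$. It is bounded by the sum of a measure of mass $C\ell^4$, an atom of size $|u|$ at $u$, and Lebesgue measure. With $Q=\exp\{-(u-A)_+^2/3\}$, inequality \eqref{eq:nonunif} thus gives
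\[
|\E f(W)|\le C\ell^4\Big(\frac{Q}{v\sqrt m}+m^{-\beta-1}\Big),\qquad\PR(W\ge u-A)\le CQ+m^{-\beta-1}.
\]
Combining these with \eqref{eq:GG}, we obtain
\[
|r|\le C\ell^6Q/m+C\ell^6m^{-\beta-1}.
\]
Since $Q\le1$, the first claim follows.

For the second claim, suppose first that $u>x_0$. Then $Q\le e^{-d}\le m^{-\beta-1}$, so $|r|\le m^{-\beta}/2$. If instead $u\le x_0$, then \eqref{eq:hrw} gives $q\ge\bar\Phi(u_+)/2\ge ce^{-3u_+^2/5}$. Since $\frac3{10}u_+^2\le\frac13(u-A)_+^2+3A^2$, we get $Q\le Ce^{3A^2}\sqrt q$. The second claim follows.

Finally, $g^2$ has total variation at most $C\ell^6$. By \eqref{eq:nonunif},
\[
m\,\E G_0^2\le v^2\,\E g(W-u)^2\le\|g\|_2^2+C\ell^6/\sqrt m .
\]
Together with \eqref{eq:GG} and $\|g\|_2^2\le C\ell^2/A$, this proves the third claim. \qed

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

\textbf{Upper bounds.} If $\beta<1$, use Proposition~\ref{prop:bounded}(a) with $A=\sqrt d/8$. If $\gamma<2$, use Proposition~\ref{prop:bounded}(b) with $A=\alpha\sqrt\ell$, where $0<\alpha\le1/8$ and $6\alpha^2<2-\gamma$. If $\gamma\ge2$, use Proposition~\ref{prop:bounded}(b) with $A=1$. For zero bias, use $X$, whose risk is at most $n/m$.

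For the lower bounds, arm one is Bernoulli$(p)$ and all other arms are deterministic with value $M$. As in \eqref{eq:eta}, an estimator $t$ with bias at most $b$ and risk $R$ satisfies
\begin{equation}\label{eq:bern}
|\E_p[t-p;\Dc]|\le b+\sqrt{R/n}\qquad\text{for all }p.
\end{equation}

\textbf{Lower bound in (a).} Assume $R\le\ell^2$, since otherwise there is nothing to prove. Take $M=1/2$ and $2p-1=\tanh(\theta/\sqrt m)$. Put $W=\sqrt m(2X-1)$ and $t'=\sqrt m(2t-1)$. On $\Dc=\{W<0\}$, the likelihood ratio of $\theta$ to $0$ is $e^{\theta W}/\cosh^m(\theta/\sqrt m)$. We have
\[
\cosh^m(\theta/\sqrt m)\le e^{\theta^2/2},\qquad|\sqrt m\tanh(\theta/\sqrt m)-\theta|\le|\theta|^3/m .
\]
Write $\E_0$ for expectation at $\theta=0$. Then \eqref{eq:bern} gives
\[
\big|\E_0[(t'-\theta)e^{\theta W-\theta^2/2};\Dc]\big|\le2m^{1/2-\beta}+2\sqrt{\tau R}+|\theta|^3/m\le m^{-\delta}(1+|\theta|^3)
\]
for some $\delta=\delta(\beta,\gamma)>0$ and all large $m$. Integrating against the function $\nu$ of Lemma~\ref{lem:test} and applying the Cauchy--Schwarz inequality, as in \eqref{eq:mix} and \eqref{eq:main}, we obtain
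\begin{equation}\label{eq:bernmain}
\E_0[H'(W)-WH(W);W<0]\le m^{-\delta}e^{C\lambda^{2/3}}+(1+2\sqrt R)\,\E_0[H(W)^2;W<0]^{1/2}.
\end{equation}
With $Z$ in place of $W$, the two expectations are $\phi(0)$ and at most $2/\lambda$, respectively.

To bound the error of this replacement, use the Berry--Esseen and Hoeffding inequalities. They show that the distribution functions of $W$ and $Z$ differ at $x$ by at most
\[
\min\{Cm^{-1/2},e^{-x^2/2}\}\le Cm^{-1/8}e^{-3x^2/8}.
\]
On $(-\infty,0]$ the functions $F,F',F''$ are bounded. So $H'-xH$, $H^2$ and their derivatives are bounded there by $C\lambda^2(1+x^2)e^{x^2/4}$. By integration by parts, the replacement changes each expectation by at most $C\lambda^2m^{-1/8}$.

Take $\lambda=c_1\ell^{3/2}$, with $c_1$ small enough that the first term on the right of \eqref{eq:bernmain} is at most $m^{-\delta/2}$. Then $\phi(0)/2\le(1+2\sqrt R)\sqrt{3/\lambda}$ for large $m$. Hence $R\ge c\ell^{3/2}$.

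\textbf{Lower bound in (b).} Take $M=1/(2m)$, so that $\Dc$ is the event that all $m$ exploration rewards of arm one are zero. The mean $a_0$ of $t$ given $\Dc$ does not depend on $p$. The instance $p=0$ shows that $|a_0|\le b$. At $p=1/m$ we have $\PR(\Dc)\ge1/4$, so \eqref{eq:bern} gives
\[
\tfrac14(1/m-b)\le b+\sqrt{R/n}.
\]
For large $m$ we have $b=m^{-\beta}\le1/(10m)$, and therefore $R\ge n/(64m^2)$.

\textbf{Lower bound in (c).} We first recall the uniqueness argument of \cite{gms,jk}. Take $M=1/2$ and $j_0=\lceil m/2\rceil$. For $j<j_0$, the mean $a_j$ of $t$ given $mX=j$ does not depend on $p$. If $t$ is unbiased, then for all $p$,
\[
0=\E_p[t-X]=\sum_{j<j_0}\Big(a_j-\frac jm\Big)\binom mjp^j(1-p)^{m-j}+\E_p[t-X;\Cc].
\]
The last term is a polynomial divisible by $p^{j_0}$, because every reward sequence in $\Cc$ contains at least $j_0$ ones. Comparing the coefficients of $p^0,\dots,p^{j_0-1}$ in turn gives $a_j=j/m$, and so $\E_p[t-X;\Cc]=0$. At $p=1/2$ this yields
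\[
\sqrt{R/n}\ge\E[t-\tfrac12;\Cc]=\tfrac12\,\E|X-\tfrac12|\ge c/\sqrt m .
\]
Hence $R\ge cn/m$. \qed

\end{document}
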